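# CONVERGENCE OF APPROXIMATE PROPER SOLUTIONS IN WEAKLY COMPACT VECTOR OPTIMIZATION AND THE SCHUR PROPERTY OF THE ORDERING CONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the objective values of Henig approximate proper solutions converge in norm, in the Painlevé–Kuratowski sense, to the closure of the set of efficient values. Consider a normed space ordered by a closed pointed convex cone. We prove that a single sequence of approximation sets achieves this convergence for all problems with weakly compact image if and only if the cone has a base and its weakly null sequences are norm null. In that case an explicit sequence works, even for the Hausdorff distance. In reflexive spaces the condition means that the cone has a bounded base, and it remains necessary if only bounded closed convex images are considered. If the approximation sets may depend on the problem, and the image is weakly compact and separable, then any cone with a base will do. We also remove the weak compactness of the base from a known intersection formula for the efficient set.

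**Key words.** Vector optimization, approximate proper efficiency, dilating cone, Painlevé–Kuratowski convergence, Schur property

**AMS subject classifications.** 90C48, 90C29, 46B40

## 1. Introduction

Numerical methods for vector optimization return points that are efficient only up to some error. A concept of approximate solution is therefore useful to the extent that its solution sets approach the exact one as the error decreases.

Gutiérrez, Jiménez and Novo [13] unified the classical concepts by replacing the ordering cone $D$ with an approximation set $C$, scaled by an error $\varepsilon$. Gutiérrez, Huerga, Jiménez and Novo [11] combined this idea with the dilating cones of Henig [14], which led to the Henig $(C,\varepsilon)$-proper efficient solutions.

The limit behaviour of these solutions was investigated by Gutiérrez, Huerga, Novo and Sama [12], whose paper is our starting point. For weak and proper efficiency they obtained results on upper limits [12, Theorem 4.10]. For efficiency they used $C=B+D$, where $B$ is a base of $D$, and proved two statements. First, the efficient set is the intersection of the approximate proper solution sets, provided that $B$ is weakly compact, $D$ admits an approximating family of cones and the image of the problem satisfies a weak compactness condition [12, Theorem 4.3(d)]. Second, limits of approximate proper solutions are efficient if their values decrease monotonically [12, Theorem 4.6(c)]. Neither statement gives convergence of the sets of values.

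Later contributions deal with limits of quasi efficient solutions in finite dimension [10], scalarization of approximate proper solutions [8], density of Henig proper points [7] and approximation of locally compact cones [9]. The results closest to our question concern exact solutions. Petschke [15] proved that the minimizers of strictly positive functionals on a weakly compact convex set are norm dense in its efficient set when $D$ has a bounded base (see also [4]). Daniilidis, De Bernardi and Miglierina [6] showed that this fails for the cone $\ell^2_+$. Their example rules out one choice of $C$ for one cone, and one may hope that a better choice of approximation sets restores convergence.

In this paper we determine exactly when such a choice exists. In a normed space, some sequence of approximation sets yields convergence for all weakly compact images if and only if $D$ has a base and the Schur property (Theorem 4.1). The sets are not required to be convex, coradiant, nested or multiples of a fixed set. In a reflexive space, convergence for bounded closed convex images already forces a bounded base (Theorem 4.4). Sufficiency rests on standard separation and domination arguments, and most of the work lies in the two necessity proofs.

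Section 2 fixes the notation and recalls the concepts we need. In Section 3 we prove some basic properties, including the intersection formula of [12] for an arbitrary base. Section 4 contains the two characterizations and three complements. These concern sets that depend on the problem, the coupling between error and dilation, and the upper limit formulas of [12]. Section 5 collects the conclusions.

## 2. Preliminaries

Let $Y$ be a real Hausdorff locally convex space with dual $Y^*$, and let $D\subset Y$ be a closed pointed convex cone, $D\ne\{0\}$. We write $\mathbb N=\{1,2,\dots\}$. If $Y$ is normed, $\mathcal B$ is its closed unit ball, and topological terms refer to the norm unless stated otherwise. Put

$$D^+=\{\lambda\in Y^*:\lambda\ge0\text{ on }D\},\qquad D^{s+}=\{\lambda\in Y^*:\lambda>0\text{ on }D\setminus\{0\}\}.$$

A *base* of $D$ is a closed convex set $B\subset D\setminus\{0\}$ with $\operatorname{cone}B=D$. By separation, for each base $B$ there is $\xi\in D^{s+}$ with $\xi\ge1$ on $B$. Conversely, each $\xi\in D^{s+}$ defines the base $B^\xi=\{d\in D:\xi(d)=1\}$.

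Given $f:X\to Y$ and a nonempty set $S\subset X$, we study the problem

$$\text{Minimize}_D\ f(x)\ \text{ subject to }x\in S.\tag{VOP}$$

A point $x_0\in S$ is efficient, written $x_0\in\mathrm E(f,S,D)$, if $(f(x_0)-f(S))\cap D=\{0\}$. When $\operatorname{int}D\neq\emptyset$, it is weak efficient, written $x_0\in\mathrm{WE}(f,S,D)$, if $(f(x_0)-f(S))\cap\operatorname{int}D=\emptyset$. The compactness condition of [12, Theorem 4.3] reads

$$f(S)=Q+H,\qquad Q\text{ weakly compact},\quad 0\in H\subset D.\tag{2.1}$$

Let $\mathcal U$ be the family of open convex sets $U$ such that $D\setminus\{0\}\subset U$, $0\notin U$ and $tU=U$ for all $t>0$. These are the interiors of the dilating cones of $D$. The family is stable under finite intersections and, by separation, it is nonempty if and only if $D^{s+}\ne\emptyset$. Each $U\in\mathcal U$ satisfies

$$U+U=U=U+D,\qquad V\subset V+U\ \text{ for every open }V\subset Y.\tag{2.2}$$

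The admissible approximation sets are the members of

$$\overline{\mathcal H}=\{\emptyset\ne C\subset Y\setminus\{0\}:\operatorname{cl}\operatorname{cone}C\cap(-D)=\{0\}\}.$$

Every nonempty set on which some $\xi\in D^{s+}$ is positive belongs to $\overline{\mathcal H}$. This covers all the approximation sets constructed below.

**Definition 2.1** ([11, 13]). *Let $C\in\overline{\mathcal H}$, $\varepsilon>0$ and $x_0\in S$. We write $x_0\in\mathrm{AE}(f,S,C,\varepsilon)$ if $(f(x_0)-f(S))\cap\varepsilon C=\emptyset$. We call $x_0$ a Henig $(C,\varepsilon)$-proper efficient solution, and write $x_0\in\mathrm{He}(f,S,C,\varepsilon)$, if*

$$(f(x_0)-f(S))\cap(\varepsilon C+U)=\emptyset\quad\text{for some }U\in\mathcal U.$$

The additional requirement $C\cap(-U)=\emptyset$ in [11, 12] is automatic, because $0\in f(x_0)-f(S)$. The choice $C=D\setminus\{0\}$ gives the set $\mathrm{He}(f,S,D)$ of exact Henig proper solutions.

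For a nonempty set $A\subset Y$ we abbreviate $\mathrm E(A)=\mathrm E(\mathrm{id},A,D)$ and $\mathrm{He}(A,C)=\mathrm{He}(\mathrm{id},A,C,1)$. Thus

$$f(\mathrm E(f,S,D))=\mathrm E(f(S)),\qquad f(\mathrm{He}(f,S,C,\varepsilon))=\mathrm{He}(f(S),\varepsilon C).$$

In a normed space, $\liminf_kA_k$ is the set of limits of sequences $y_k\in A_k$, defined for large $k$. The set $\limsup_kA_k$ consists of the limits of sequences $y_i\in A_{k_i}$ with $k_1<k_2<\cdots$. When the two sets coincide, their common value is the Painlevé–Kuratowski limit $\lim_kA_k$. Both sets are closed, which explains the closure in the next definition.

**Definition 2.2.** *Let $Y$ be normed.*

*(a) A sequence $(C_k)\subset\overline{\mathcal H}$ is consistent for a nonempty set $A\subset Y$ if $\lim_k\mathrm{He}(A,C_k)=\operatorname{cl}\mathrm E(A)$.*

*(b) The cone $D$ has the Schur property (cf. [5]) if every weakly null sequence in $D$ is norm null.*

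In (a) the error is absorbed into $C_k$, so the error and the approximation set may vary together.

*Remark 2.3.* (a) Let $\xi\in D^{s+}$. If $(d_n)\subset D$ lies in a weakly compact set and $\xi(d_n)\to0$, then $(d_n)$ is weakly null, since its weak cluster points lie in $D\cap\ker\xi=\{0\}$.

(b) Let $B$ be a bounded base, $r_B=\sup_{b\in B}\|b\|$ and $\xi\ge1$ on $B$. Then $\|d\|\le r_B\,\xi(d)$ on $D$, so $D$ has the Schur property. If $Y$ is reflexive and $B^\xi$ is unbounded, then (a) yields a normalized weakly null sequence in $D$. Hence, in a reflexive space, $D$ has a base and the Schur property if and only if it has a bounded base.

(c) The cone $L^1_+[0,1]$ has a bounded base but no weakly compact one. The cone $\{y\in\ell^1:|y_n|\le ny_1\ \forall n\ge2\}$, an $\ell^1$ version of a cone in [6], has a base and inherits the Schur property from $\ell^1$. It has no bounded base, because the inequality in (b) fails for the vectors $e_1/n\pm e_n$, where $e_n$ are the unit vectors. The positive cones of $c_0$, $C[0,1]$, $\ell^p$ and $L^p[0,1]$, $1<p<\infty$, have bases but lack the Schur property.

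We shall use two classical facts about Banach spaces.

**Theorem 2.4.** *(a) (Bishop–Phelps [3]) The support points of a nonempty closed convex set are dense in its boundary.*

*(b) (Bessaga–Pełczyński, see [1, Chapter 1]) Every normalized weakly null sequence has a basic subsequence.*

## 3. Free sets and approximate proper solutions

Given $C\in\overline{\mathcal H}$, we call $M\subset Y$ *$C$-free* if $M\cap(C+U)=\emptyset$ for some $U\in\mathcal U$. Then

$$\mathrm{He}(A,C)=\{y\in A: y-A\text{ is }C\text{-free}\}.\tag{3.1}$$

Subsets of $C$-free sets are $C$-free. So are finite unions of $C$-free sets, as one sees by intersecting the corresponding cones.

**Lemma 3.1.** *Let $\xi\in D^{s+}$, and let $P\subset D$ be nonempty, closed and convex with $P+D=P$. If $M$ is weakly compact and $M\cap P=\emptyset$, then there is a weakly open $U\in\mathcal U$ such that $\xi>0$ on $U$ and $(M-D)\cap(P+U)=\emptyset$.*

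*Proof.* For each $m\in M$ there is $\lambda\in Y^*$ with $\lambda(m)<\inf_P\lambda$, and $\lambda\in D^+$ because $P+D=P$. Adding a small positive multiple of $\xi$ preserves the inequality, since $\xi\ge0$ on $P$. So we may take $\lambda\in D^{s+}$.

Finitely many of the weakly open sets $\{y:\lambda(y)<\inf_P\lambda\}$ cover $M$, say those given by $\lambda_1,\dots,\lambda_r$. They also cover $M-D$. The set $U=\{y:\xi(y)>0,\ \lambda_j(y)>0\ \forall j\le r\}$ has the required properties. ∎

The next theorem contains [12, Theorem 4.3(c),(d)]. It requires neither weak compactness of the base nor an approximating family of cones.

**Theorem 3.2.** *Let $B$ be any base of $D$ and assume (2.1). Then, for all $\varepsilon>0$,*

$$\mathrm E(f,S,D)\subset\mathrm{AE}(f,S,B+D,\varepsilon)\subset\mathrm{He}(f,S,B+D,\varepsilon),\tag{3.2}$$

$$f(\mathrm{He}(f,S,B+D,\varepsilon))\subset\big(Q\cap f(\mathrm E(f,S,D))\big)+[0,\varepsilon]B.\tag{3.3}$$

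*Moreover, $\bigcap_{\varepsilon>0}\mathrm{He}(f,S,B+D,\varepsilon)=\mathrm E(f,S,D)$. If $Y$ is normed and $B$ is bounded, the Hausdorff distance between $f(\mathrm{He}(f,S,B+D,\varepsilon))$ and $f(\mathrm E(f,S,D))$ is at most $r_B\,\varepsilon$.*

*Proof.* Take $\xi\in D^{s+}$ with $\xi\ge1$ on $B$. The convex set $B+D=[1,\infty)B$ is closed. Indeed, if a net $t_\alpha b_\alpha$ in this set converges to $y$, then $1\le t_\alpha\le\xi(t_\alpha b_\alpha)$. Along a subnet we get $t_\alpha\to t\in[1,\infty)$ and $b_\alpha\to y/t\in B$.

The first inclusion in (3.2) is obvious. For the second, let $x_0\in\mathrm{AE}(f,S,B+D,\varepsilon)$. Apply Lemma 3.1 to $M=f(x_0)-Q$ and $P=\varepsilon(B+D)$, and note that $f(x_0)-f(S)\subset M-D$.

Now let $x_0\in\mathrm{He}(f,S,B+D,\varepsilon)$. If $b\in B$ and $t>\varepsilon$, then $tb\in\varepsilon B+U$ for all $U\in\mathcal U$. Hence

$$tb\in f(x_0)-f(S),\quad b\in B\quad\Longrightarrow\quad t\le\varepsilon.\tag{3.4}$$

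Together with (3.2), this gives the intersection formula.

Let $a$ minimize $\xi$ on the nonempty weakly compact set $Q\cap(f(x_0)-D)$. Suppose that $a'=q'+h\in a-D$, with $q'\in Q$ and $h\in H$. Then $\xi(a)\le\xi(q')\le\xi(a')$, which forces $a'=a$. Thus $a$ is an efficient value, and (3.4) applied to $f(x_0)-a$ gives (3.3). The last assertion follows from (3.2) and (3.3). ∎

Consistency forces many sets to be free. This is the starting point of both necessity proofs.

**Lemma 3.3.** *Let $Y$ be normed and $(C_k)\subset\overline{\mathcal H}$.*

*(a) Suppose that $(C_k)$ is consistent for every nonempty countable weakly compact set. Let $M$ be countable, with $M\cup\{0\}$ weakly compact, $M\cap D=\emptyset$ and $0\notin\operatorname{cl}M$. Then $M\cup\{0\}$ is $C_k$-free for all large $k$.*

*(b) Suppose that $(C_k)$ is consistent for every nonempty bounded closed convex set. Let $K$ be a closed convex cone with $K\cap D=\{0\}$, and let $r>0$. Then $K\cap r\mathcal B$ is $C_k$-free for all large $k$.*

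*Proof.* (a) The origin is an efficient and isolated point of $A=-(M\cup\{0\})$. Hence $0\in\mathrm{He}(A,C_k)$ for large $k$, and (3.1) applies.

(b) The origin is efficient in $A=-(K\cap(r+1)\mathcal B)$. So for large $k$ there is $y_k\in\mathrm{He}(A,C_k)$ with $\|y_k\|\le1$. For each $z\in K\cap r\mathcal B$ we have $y_k-z\in A$. Thus $K\cap r\mathcal B\subset y_k-A$, which is $C_k$-free. ∎

## 4. Limit behaviour

We begin with the main result.

**Theorem 4.1.** *Let $Y$ be normed. The following statements are equivalent.*

*(a) $D$ has a base and the Schur property.*

*(b) $D^{s+}\neq\emptyset$ and, for every $\xi\in D^{s+}$, every sequence of positive numbers $\varepsilon_k\to0$ and every problem (VOP) satisfying (2.1),*

$$\lim_kf(\mathrm{He}(f,S,B^\xi+D,\varepsilon_k))=\operatorname{cl}f(\mathrm E(f,S,D)).\tag{4.1}$$

*(c) Some sequence in $\overline{\mathcal H}$ is consistent for every nonempty weakly compact set.*

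*(d) Some sequence in $\overline{\mathcal H}$ is consistent for every nonempty countable weakly compact set.*

*If they hold and $f(S)$ is weakly compact, then (4.1) also holds for the Hausdorff distance.*

*Proof.* (a)⇒(b). By (3.2), the lower limit contains $\operatorname{cl}f(\mathrm E(f,S,D))$. Let $y_i\in f(\mathrm{He}(f,S,B^\xi+D,\varepsilon_{k_i}))$, where $k_i\to\infty$, and suppose that $(y_i)$ lies in a weakly compact set. By (3.3) there are efficient values $a_i\in Q$ with $y_i-a_i\in D$ and $\xi(y_i-a_i)\le\varepsilon_{k_i}$. Remark 2.3(a) and the Schur property give $\|y_i-a_i\|\to0$.

This applies to every convergent sequence $(y_i)$, which proves (4.1). If $f(S)$ is weakly compact, it applies to every sequence $(y_i)$, which proves Hausdorff convergence.

The implications (b)⇒(c)⇒(d) are clear.

(d)⇒(a). Let $(C_k)$ be as in (d). Consistency for $A=\{0\}$ shows that $\mathcal U\ne\emptyset$, so $D$ has a base. Suppose that the Schur property fails. Then there is a weakly null sequence $(e_n)\subset D$ with $\|e_n\|=1$. Since $D$ is weakly closed,

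$$Z\text{ compact},\quad Z\cap D=\emptyset\quad\Longrightarrow\quad(Z+e_n)\cap D=\emptyset\ \text{ for all large }n.\tag{4.2}$$

Choose two linearly independent vectors of $D$. Their span meets $D$ in a closed pointed cone, which is generated by two independent vectors $d,d'$. For $v=d-d'$ we have

$$tv\notin D\quad(t\ne0),\qquad d+tv\notin D\quad(t>0).\tag{4.3}$$

*Step 1. After passing to a subsequence of $(e_n)$, for every large $k$ there is $n_k$ such that $\{e_n:n\ge n_k\}$ is $C_k$-free.*

Put $u_n=n^{-1}(d+n^{-1}v)\notin D$. By (4.2) we can pass to a subsequence of $(e_n)$ such that $e_n+u_n\notin D$ for all $n$. The sequence $(e_n+u_n)$ is weakly null, its terms are nonzero and their norms tend to $1$. By Lemma 3.3(a), for every large $k$ there is $U_k\in\mathcal U$ with

$$e_n+u_n\notin C_k+U_k\qquad\forall n.$$

As $U_k$ is open and contains $d$, there is $n_k$ such that $u_n\in U_k$ for $n\ge n_k$. For these $n$, (2.2) gives $e_n\notin C_k+U_k$.

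*Step 2. Choice of indices.*

Let $t_i=2^{-i}$, $T=\{0\}\cup\{t_i:i\in\mathbb N\}$ and $Z_i=\{(t_i-t)v:t\in T\setminus\{t_i\}\}$. The sets $Z_i$ and $-Z_i$ are compact and disjoint from $D$. So there is $N_i$ such that $(\pm Z_i+e_n)\cap D=\emptyset$ for $n\ge N_i$.

We choose strictly increasing sequences $(k_i)$ and $(p_i)$, with $p_i\ge N_i$, by recursion. Given the terms with index less than $i$, set

$$M_i=\{d+t_iv\}\cup Z_i\cup\big(Z_i+\{e_n:n\ge N_i\}\big)\cup\{(t_i-t_l)v+e_{p_l}:l<i\}.$$

This set is countable. It is weakly compact, because $Z_i+(\{0\}\cup\{e_n:n\ge N_i\})$ is. It is disjoint from $D$ by (4.3) and the choice of the $N_l$; for the last piece, note that $(t_i-t_l)v\in-Z_l$ and $p_l\ge N_l$. In particular, $0\notin M_i=\operatorname{cl}M_i$.

By Lemma 3.3(a), we can take $k_i$ so large that $M_i\cup\{0\}$ is $C_{k_i}$-free and Step 1 applies to $k_i$. We then take $p_i\ge\max\{N_i,n_{k_i}\}$, larger than the previous terms. As a result,

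$$M_i\cup\{0,e_{p_i}\}\ \text{ is }C_{k_i}\text{-free}.\tag{4.4}$$

*Step 3. A set for which consistency fails.*

The set

$$A=\{-d\}\cup Tv\cup\{t_lv-e_{p_l}:l\in\mathbb N\}$$

is countable, and it is weakly compact since $t_lv-e_{p_l}\to0$ weakly. For $l>i$ we have $p_l\ge N_i$, and therefore $t_iv-A\subset M_i\cup\{0,e_{p_i}\}$. By (3.1) and (4.4), $t_iv\in\mathrm{He}(A,C_{k_i})$. Hence $0\in\limsup_k\mathrm{He}(A,C_k)$.

On the other hand, $0$ is dominated by $-d$, and $t_lv$ is dominated by $t_lv-e_{p_l}$. The remaining points of $A$ are nonzero, and $\|t_lv-e_{p_l}\|\to1$. Thus $0\notin\operatorname{cl}\mathrm E(A)$, a contradiction. ∎

*Remark 4.2.* Assume (2.1) and statement (a). If $x_k\in\mathrm{He}(f,S,B^\xi+D,\varepsilon_k)$, $\varepsilon_k\to0$ and $f(x_k)\to f(x_0)$, then $f(x_0)\in\operatorname{cl}f(\mathrm E(f,S,D))$. The monotonicity required in [12, Theorem 4.6(c)] is not needed for this conclusion.

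Without the Schur property, the intersection formula of Theorem 3.2 remains true. By Theorem 4.1, however, it no longer implies convergence.

The set built in Step 3 is not convex. We now show that convexity does not help in reflexive spaces. The following lemma adapts to a general cone the mechanism behind the classical example of a compact convex set whose efficient set is not closed [2].

**Lemma 4.3.** *Let $Y$ be reflexive, $\dim Y\ge3$ and $D^{s+}\ne\emptyset$. There exist $\mu\in D^+$, $d\in D\setminus\{0\}$ and $w\in Y$ with $\mu(d)=0$ and $\mu(w)=1$, and sequences $(\lambda_i)\subset D^{s+}$ and $(y_i)\subset Y$ with $\lambda_i\to\mu$ and $y_i\to0$ in norm, that have the following property. Setting $y_0=-d$, $y_\infty=0$ and $I=\mathbb N\cup\{0,\infty\}$, we have*

$$\sup_{l\in I\setminus\{i\}}\lambda_i(y_i-y_l)<0\quad(i\in\mathbb N),\qquad\delta_l:=\inf_{i>l}\lambda_i(y_l-y_i)>0\quad(l\in\mathbb N).\tag{4.5}$$

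*Proof.* A nonzero closed pointed convex cone in a Banach space of dimension at least two has a nonzero boundary point. By Theorem 2.4(a), it has a nonzero support point.

Applied to $D$, this gives $\mu\in D^+\setminus\{0\}$ with $D_0:=D\cap\ker\mu\ne\{0\}$. Apply it again to $D_0$ in the space $\ker\mu$, and extend the supporting functional to $Y$. We obtain $\nu\in Y^*$, $d\in D_0\setminus\{0\}$ and $v\in\ker\mu$ such that

$$\nu\ge0\text{ on }D_0,\qquad\nu(d)=0,\qquad\nu(v)=1.$$

Fix $w$ with $\mu(w)=1$.

By the bipolar theorem and reflexivity, $\nu$ lies in the norm closure of $D^++\mathbb R\mu$, which is also the closure of $D^{s+}+\mathbb R\mu$. So there are $\nu_i\in D^{s+}+\mathbb R\mu$ with $\nu_i\to\nu$. After rescaling and passing to a subsequence, $\nu_i(v)=1$ and $\nu_i(d)\le8^{-i-1}$.

For each $i$ we have $\mu+s\nu_i\in D^{s+}$ for all small $s>0$. Choose $s_i>0$ with $s_{i+1}\le s_i/4$ such that $\lambda_i:=\mu+s_i\nu_i\in D^{s+}$ and $1/2\le\lambda_i(w)\le3/2$. Put $y_i=8^{-i}(s_iw/2-v)$. Then $\lambda_i\to\mu$, $y_i\to0$ and

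$$\lambda_i(y_l)=8^{-l}\big(s_l\lambda_i(w)/2-s_i\big)\qquad(i,l\in\mathbb N).$$

Hence $\lambda_i(y_i)\le-8^{-i}s_i/4$. For $1\le l<i$ and for $l=\infty$ we have $\lambda_i(y_l)\ge0$. For $i<l<\infty$ and for $l=0$ we have $\lambda_i(y_l)\ge-8^{-i}s_i/8$. This proves the first part of (4.5). The second part follows from the first, because $\lambda_i(y_l-y_i)\to\mu(y_l)>0$ as $i\to\infty$. ∎

**Theorem 4.4.** *Let $Y$ be a reflexive Banach space. Some sequence in $\overline{\mathcal H}$ is consistent for every nonempty bounded closed convex set if and only if $D$ has a bounded base.*

*Proof.* Sufficiency follows from Theorem 4.1 and Remark 2.3(b).

Conversely, let $(C_k)$ be such a sequence. Consistency for $\{0\}$ gives $\xi\in D^{s+}$ with $\|\xi\|=1$. Suppose that $D$ has no bounded base. By Remark 2.3(b) there is a normalized weakly null sequence $(e_n)\subset D$. In particular, $Y$ is infinite dimensional, and we take the objects given by Lemma 4.3.

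The set $\{\mu\}\cup\{\lambda_i:i\in\mathbb N\}$ is norm compact. Using also Theorem 2.4(b), we pass to a subsequence such that $(e_n)$ is basic and

$$0\le\mu(e_n)\le8^{-n},\qquad0\le\lambda_i(e_n)\le8^{-n}\qquad\forall i,n.\tag{4.6}$$

There is $\kappa>0$ such that $|\beta_n|\le\kappa\|e\|$ whenever $e=\sum_n\beta_ne_n$. Let $L_N$ be the closed convex cone of convergent sums $\sum_{n\ge N}\beta_ne_n$ with $\beta_n\ge0$. On the closed span of $(e_n)$, define the bounded linear operator

$$J\Big(\sum_n\beta_ne_n\Big)=\sum_n2^{-n}\beta_n\,(d-2^{-n}w).$$

*Step 1. Let $i\in\mathbb N$, $R,r>0$ and $F=\{z\in Y:\|z\|\le-R\lambda_i(z)\}$. For every large $k$ there is $N$ such that $(F+L_N)\cap r\mathcal B$ is $C_k$-free.*

By (4.6) and the bound on the coefficients, there is $N_0$ such that $2^{N_0}>1+R\|\mu\|$ and

$$R\lambda_i(e)+\|Je\|\le\|e\|/2\qquad\forall e\in L_{N_0}.\tag{4.7}$$

Consider the convex cone

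$$K=\{z+e+Je:\ e\in L_{N_0},\ \|z\|\le R\lambda_i(e)\}.$$

For such $z$ and $e$, (4.7) gives $\|z+e+Je\|\ge\|e\|/2\ge\|z\|$. A convergent sequence in $K$ thus comes from a bounded sequence of pairs $(z,e)$. Passing to a weakly convergent subsequence of these pairs shows that $K$ is closed. Moreover,

$$\mu(z+e+Je)\le\sum_{n\ge N_0}\beta_n\big((1+R\|\mu\|)8^{-n}-4^{-n}\big),$$

which is negative unless $e=0$, in which case $z=0$. Hence $K\cap D=\{0\}$.

The half-space $K'=\{y:\lambda_i(y)\le0\}$ also meets $D$ only at $0$. By Lemma 3.3(b), for every large $k$ there is $U\in\mathcal U$ with

$$(K\cup K')\cap2r\mathcal B\cap(C_k+U)=\emptyset.\tag{4.8}$$

Take $N\ge N_0$ such that $d-tw\in U$ for $0\le t\le2^{-N}$. For $e\in L_N\setminus\{0\}$, the vector $Je$ is a positive multiple of one of these vectors, so $Je\in U$.

Let $y=z+e\in r\mathcal B$, with $z\in F$ and $e\in L_N$. If $\lambda_i(y)\le0$, then $y\notin C_k+U$ by (4.8). Otherwise

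$$\|z\|\le-R\lambda_i(z)<R\lambda_i(e),$$

so $e\ne0$ and $y+Je\in K$. By (4.7), $\|Je\|\le\|e\|/2\le\|y\|\le r$. Now (4.8) gives $y+Je\notin C_k+U$. Since $Je\in U$, again $y\notin C_k+U$. This proves Step 1.

*Step 2. Choice of indices.*

Let $\rho=1+\sup_{l\in I}\|y_l\|$, and fix numbers $c_l>0$ such that

$$\kappa\rho\sum_{l\in\mathbb N}\frac{\|y_l+d\|}{c_l}\le\frac{\xi(d)}2.\tag{4.9}$$

We choose strictly increasing sequences $(k_i)$ and $(p_i)$, with $c_i8^{-p_i}<\delta_i$, by recursion. Given the terms with index less than $i$, set

$$Z_i=\{y_i-y_l:l\in I\setminus\{i\}\}\cup\{y_i-y_l+c_le_{p_l}:1\le l<i\}.$$

This set is bounded, and $\sup_{Z_i}\lambda_i<0$ by (4.5), (4.6) and the condition on the $p_l$. So, for some $R_i>0$, it is contained in the closed convex cone $F_i=\{z:\|z\|\le-R_i\lambda_i(z)\}$. By Step 1 we can choose first $k_i$, and then an arbitrarily large $p_i$, such that

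$$(F_i+L_{p_i})\cap3\rho\mathcal B\ \text{ is }C_{k_i}\text{-free}.\tag{4.10}$$

*Step 3. A convex set for which consistency fails.*

Let $A$ be the set of points $a=\sum_{0\le l<\infty}\alpha_ly_l-e$, where

$$\alpha_l\ge0,\quad\sum_{0\le l<\infty}\alpha_l\le1,\qquad e=\sum_{l\in\mathbb N}\beta_le_{p_l},\quad0\le\beta_l\le c_l\alpha_l,\quad\|e\|\le\rho.$$

The admissible pairs $(\alpha,e)$ form a convex set. This set is compact for coordinatewise convergence of $\alpha$ and weak convergence of $e$. Since $y_l\to0$, the affine map $(\alpha,e)\mapsto a$ is continuous into the weak topology. Thus $A$ is convex and weakly compact.

Clearly $y_i\in A$. Given $a\in A$, put $\alpha_\infty=1-\sum_{0\le l<\infty}\alpha_l$. Then

$$y_i-a=\Big[\sum_{l\in I\setminus\{i\}}\alpha_l(y_i-y_l)+\sum_{1\le l<i}\beta_le_{p_l}\Big]+\sum_{i\le l<\infty}\beta_le_{p_l}.$$

As $0\le\beta_l\le c_l\alpha_l$, the bracket is a convergent nonnegative combination of elements of $Z_i$, so it lies in $F_i$. The last sum lies in $L_{p_i}$, and $\|y_i-a\|\le3\rho$. By (4.10), $y_i\in\mathrm{He}(A,C_{k_i})$. Hence $0\in\limsup_k\mathrm{He}(A,C_k)$.

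Now let $a\in\mathrm E(A)$ be represented as above. If $\|e\|=\rho$, then $\|a\|\ge1$. Suppose that $\|e\|<\rho$. Then $\alpha_\infty=0$, since otherwise increasing $\alpha_0$ gives a point of $A$ that dominates $a$. Likewise $\beta_l=c_l\alpha_l$ for all $l\in\mathbb N$, since otherwise we could increase $\beta_l$ slightly. Therefore $\alpha_l\le\kappa\rho/c_l$ for $l\in\mathbb N$, and

$$a=-d+\sum_{l\in\mathbb N}\alpha_l(y_l+d)-e.$$

By (4.9) and $\xi(e)\ge0$, we get $\xi(a)\le-\xi(d)/2$.

In both cases $\|a\|\ge\min\{1,\xi(d)/2\}$. So $0\notin\operatorname{cl}\mathrm E(A)$, a contradiction. ∎

*Remark 4.5.* For convex $A$, the set $\mathrm{He}(A,D\setminus\{0\})$ consists of the minimizers on $A$ of strictly positive functionals. The counterexample in [6] thus says that the constant sequence $C_k=D\setminus\{0\}$ is not consistent for some weakly compact convex set when $D=\ell^2_+$. Theorem 4.4 extends this to every sequence of approximation sets and every cone without a bounded base in a reflexive space. Weakly null sequences lying just outside the cone, which we use in both necessity proofs, already appear in the examples of [6].

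The order of the quantifiers in Theorems 4.1 and 4.4 is essential, as the next result shows. Its proof uses the efficient set, so it is only an existence statement.

**Theorem 4.6.** *Let $Y$ be normed and let $D$ have a base. For every nonempty separable weakly compact set $A$ there is a sequence in $\overline{\mathcal H}$ that is consistent for $A$.*

*Proof.* Fix $\xi\in D^{s+}$. Its minimizers on $A$ are efficient, so $\mathrm E(A)\neq\emptyset$. Let $(a_i)$ be a dense sequence in $\mathrm E(A)$. Cover $A\setminus\operatorname{cl}\mathrm E(A)$ by the interiors of closed balls $V_1,V_2,\dots$ that are disjoint from $\mathrm E(A)$. For fixed $k$, the sets

$$M=\bigcup_{i\le k}(a_i-A),\qquad W=A\cap\bigcup_{j\le k}V_j$$

are weakly compact.

For each $c\in D\setminus\{0\}$ we have $M\cap(c+D)=\emptyset$. Lemma 3.1 gives a weakly open $U_c\in\mathcal U$, on which $\xi$ is positive, such that $M\cap(c+U_c)=\emptyset$.

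Every $y\in W$ is dominated, so $y=a+2c$ for some $a\in A$ and $c\in D\setminus\{0\}$. Thus the weakly open sets $A+c+U_c$ cover $W$. Choose a nonempty finite set $G\subset D\setminus\{0\}$ that gives a subcover, and put

$$C_k=\bigcup_{c\in G}(c+U_c)\in\overline{\mathcal H}.$$

The cone $\bigcap_{c\in G}U_c$ shows that $M$ is $C_k$-free, so $a_1,\dots,a_k\in\mathrm{He}(A,C_k)$. Since $C_k$ is open and $W\subset A+C_k$, (2.2) shows that $\mathrm{He}(A,C_k)$ is disjoint from $V_1,\dots,V_k$. These two facts give consistency. ∎

Next we consider the cones $D_n^B=\operatorname{cone}(B+n^{-1}\mathcal B)$ used in [12], and let the dilation and the error vanish together. Their relative speed turns out to matter. The argument for the lower limit is the dilation argument of Borwein and Zhuang [4].

**Theorem 4.7.** *Let $Y$ be normed, $B$ a bounded base of $D$, $q\in D\setminus\{0\}$ and $\varepsilon_n>0$. For large $n$, put $C_n=\varepsilon_n(q+D_n^B)$. If $n\varepsilon_n\to0$, then $(C_n)$ is consistent for every nonempty weakly compact set. The converse holds if $q\in\operatorname{int}D$ and $\dim Y\ge2$.*

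*Proof.* Take $\xi\in D^{s+}$ with $\xi\ge1$ on $B$, and let $n\ge2\|\xi\|$. The set $U_n=\bigcup_{t>0}t(B+n^{-1}\operatorname{int}\mathcal B)$ belongs to $\mathcal U$, and $U_n\subset D_n^B\subset\operatorname{cl}U_n$. By (2.2) and $\operatorname{cl}U_n+U_n=U_n$, a set is $C_n$-free exactly when it is disjoint from $\varepsilon_nq+U_n$.

If $y=t(b+u/n)$ with $t>0$, $b\in B$ and $u\in\mathcal B$, then $t\le2\xi(y)$. Consequently,

$$\|y\|\le2(r_B+1)\xi(y),\qquad\operatorname{dist}(y,D)\le2\xi(y)/n\qquad\forall y\in\operatorname{cl}U_n.\tag{4.11}$$

Let $A$ be weakly compact and $y\in\mathrm{He}(A,C_n)$. As in Theorem 3.2, $y=a+tb$ with $a\in\mathrm E(A)$, $b\in B$ and $t\ge0$. If $t>n\varepsilon_n\|q\|$, then $tb-\varepsilon_nq\in U_n$, which is impossible. Hence

$$\operatorname{dist}(y,\mathrm E(A))\le r_B\|q\|\,n\varepsilon_n,$$

and the upper limit lies in $\operatorname{cl}\mathrm E(A)$ when $n\varepsilon_n\to0$.

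Given $a\in\mathrm E(A)$, let $y_n$ minimize $\xi$ on $A\cap(a-\operatorname{cl}U_n)$. Then $(y_n-A)\cap U_n=\emptyset$, so $y_n\in\mathrm{He}(A,C_n)$. By (4.11), the weak cluster points of $(a-y_n)$ lie in $D\cap(a-A)=\{0\}$. Thus $\xi(a-y_n)\to0$, and (4.11) gives $y_n\to a$.

For the converse, take a nonzero boundary point $d$ of $D$ and $\lambda\in D^+$ with $\|\lambda\|=1$ and $\lambda(d)=0$. Then $\lambda(q)>0$. Let $A=[0,s]d$ with $s>0$, so that $\mathrm E(A)=\{0\}$. If $sd\notin\mathrm{He}(A,C_n)$, then

$$\sigma d=\varepsilon_nq+t(b+u/n)$$

for some $\sigma\in[0,s]$, $t>0$, $b\in B$ and $u\in\mathcal B$. Applying $\lambda$ and $\xi$, we get $n\varepsilon_n\lambda(q)\le t\le2s\xi(d)$. If $\limsup_nn\varepsilon_n>0$ and $s$ is small, it follows that $sd\in\mathrm{He}(A,C_n)$ for infinitely many $n$. So $(C_n)$ is not consistent for $A$. ∎

Finally, we return to [12, Theorem 4.10]. Part (a) below gives conditions under which its inclusion for weak efficient solutions is an equality. Part (b) is a counterpart of its formula for proper solutions. It assumes convexity instead of a separating family of cones, and it applies to $\ell^p_+$ and $L^p_+[0,1]$, $1<p<\infty$. As in [12], $\limsup_{\varepsilon\to0}F(\varepsilon)$ denotes the set of limits of sequences $x_k\in F(\varepsilon_k)$ with $0<\varepsilon_k\to0$.

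**Theorem 4.8.** *Let $X$ be a Hausdorff topological space, $S$ closed, $f$ continuous on $S$ and $\xi\in D^{s+}$.*

*(a) If $q\in\operatorname{int}D$ and $\xi\circ f$ is bounded below on $S$, then*

$$\limsup_{\varepsilon\to0}\mathrm{He}(f,S,q+D,\varepsilon)=\mathrm{WE}(f,S,D).$$

*(b) Let $Y$ be a reflexive Banach space, $\|\xi\|=1$, $q\in B^\xi$ and $f(S)+D$ convex. Put $W_m=B^\xi\cap m\|q\|\mathcal B$ and $K_{m,n}=D+\bigcup_{t>0}t(W_m+n^{-1}\operatorname{int}\mathcal B)$. Then*

$$\bigcap_m\bigcup_n\limsup_{\varepsilon\to0}\mathrm{He}(f,S,q+K_{m,n},\varepsilon)=\mathrm{He}(f,S,D).$$

*Proof.* Let $K$ be $D$ or $K_{m,n}$. Suppose that $x_k\in\mathrm{He}(f,S,q+K,\varepsilon_k)$, $x_k\to x_0$ and $\varepsilon_k\to0$. Then $x_0\in S$ and

$$(f(x_0)-f(S))\cap\operatorname{int}K=\emptyset.\tag{4.12}$$

Otherwise $f(x_k)-f(S)$ would meet the open set $\varepsilon_kq+\operatorname{int}K$ for large $k$, contrary to (2.2) and Definition 2.1.

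(a) One inclusion is (4.12). Let $x_0\in\mathrm{WE}(f,S,D)$, $\varepsilon>0$ and $M=f(x_0)-f(S)$. Choose $t>0$ with $t\sup_M\xi\le\varepsilon$, and put

$$U=\{y:y+t\xi(y)q\in\operatorname{int}D\}\in\mathcal U.$$

If $\varepsilon q+u\in M$ for some $u\in U$, then $t\xi(u)\le\varepsilon$. It follows that

$$\varepsilon q+u=(u+t\xi(u)q)+(\varepsilon-t\xi(u))q\in\operatorname{int}D,$$

a contradiction. Since $D+U=U$, we conclude that $x_0\in\mathrm{He}(f,S,q+D,\varepsilon)$ for all $\varepsilon>0$.

(b) Let $x_0$ belong to the left-hand side. For each $m$, (4.12) shows that the convex set $M=f(x_0)-f(S)-D$ is disjoint from some $K_{m,n}$. Separation gives a functional $\lambda_m$ of norm one that is nonpositive on $M$ and positive on $K_{m,n}\supset W_m$. As $-D\subset M$, we have $\lambda_m\in D^+$. The sets $W_m$ cover $B^\xi$, so $\lambda=\sum_m2^{-m}\lambda_m\in D^{s+}$. The set $\{\lambda>0\}\in\mathcal U$ is disjoint from $M$, and hence $x_0\in\mathrm{He}(f,S,D)$.

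Conversely, let $x_0\in\mathrm{He}(f,S,D)$. Separating $M$ from a member of $\mathcal U$ gives $\lambda\in D^{s+}$ that is nonpositive on $M$. By weak compactness, $\min_{W_m}\lambda>0$, so $\lambda$ is positive on $K_{m,n}$ for large $n$. For such $n$, the choice $U=\{\lambda>0\}$ shows that $x_0\in\mathrm{He}(f,S,q+K_{m,n},\varepsilon)$ for all $\varepsilon>0$. ∎

## 5. Conclusions

For problems with weakly compact image in a normed space, recovering the efficient set as an intersection and recovering the closure of the efficient values as a limit are different tasks. The first is possible whenever the ordering cone has a base. The second is possible with approximation sets independent of the problem exactly when the cone also has the Schur property. The sets $\varepsilon(B^\xi+D)$ then suffice, and when they fail no other choice succeeds for all such problems. For the positive cones of $\ell^p$ and $L^p[0,1]$, $1<p<\infty$, the failure already occurs for convex problems.

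These convergence results concern objective values, and we make no corresponding claim in the decision space. For convex problems in nonreflexive spaces, a base and the Schur property are still sufficient, but we have not determined the exact condition.
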